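\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{D_{KL}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Suboptimality Bounds for Contrastive Bayes-Adaptive RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta reinforcement learning (meta RL) agent usually acts on a learned summary of its history. For summaries learned by contrastive prediction, Choshen and Tamar showed that losing $\epsilon$ nats of predictive information per step costs $O(\epsilon^{1/3}T^2\beta^T)$ in a policy improvement step, where $T$ is the horizon and $\beta$ bounds the ratio between consecutive policies. Under the same assumption, we prove that the worst-case cost is
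\[
\Theta\Big(\sum_{t=1}^T\min\Big\{1-\beta^{-t},\ \sqrt{(T-t+1)(\beta^t-1)\,\epsilon}\Big\}\Big)
\]
for all $T$, $\beta$ and $\epsilon$, with absolute constants. The lower bound holds for every policy that acts on the summary. This formula is one case of a theorem that determines the worst-case cost, up to absolute constants, for every $f$-divergence trust region. In particular, the cost decays only logarithmically in $1/\epsilon$ under one direction of the KL constraint, and does not tend to zero under the other.
\end{abstract}

\section{Introduction}

In meta reinforcement learning (meta RL), a task is drawn from a prior, and the agent must collect reward while finding out which task it faces. The best such policy, called \emph{Bayes-optimal}, depends on the entire history. Practical methods compress the history into a representation $c_t$, and train a policy on top of it \citep{zintgraf2020}.

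ContraBAR \citep{choshen2023} learns $c_t$ by contrastive predictive coding (CPC, \citealp{oord2018}). Its main guarantee concerns one step of policy improvement. Suppose that, on data from the current policy, $c_t$ retains all but $\epsilon$ nats of the information that the history has about the next observation. Suppose also that the new policy may raise the probability of an action by a factor of at most $\beta$. Then, for horizon $T$ and rewards in $[-R,R]$, planning with $c_t$ in place of the history loses at most
\begin{equation}\label{eq:old}
\epsilon^{1/3}R\,T^2\big(\sqrt2+4\beta^T\big).
\end{equation}
No lower bound accompanies this result, so it does not tell us how accurate a representation has to be. It also leaves open whether a better planner would help, and what happens under the other trust regions used in practice. We answer these questions.

The first contribution is a formula for the worst-case loss under any $f$-divergence trust region, correct up to absolute constants for every horizon and accuracy (Theorem~\ref{thm:main}). The upper bound holds for the planner of \citet{choshen2023}, and the lower bound holds for all policies that act on the representation. That planner is therefore optimal in the worst case, up to a constant.

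The second contribution is an evaluation of the formula in the setting of \eqref{eq:old}, which gives the closed form in the abstract (Theorem~\ref{thm:ratio}). For fixed $\beta>1$, the worst-case loss is $O(R)$ if and only if $\epsilon=O(\beta^{-T})$, whereas \eqref{eq:old} asks for $\epsilon=O(T^{-6}\beta^{-3T})$.

The third contribution is a comparison of trust regions. We find that:
\begin{enumerate*}[label=(\arabic*)]
\item bounding the ratio on both sides allows a radius of $T^{-1/2}$ with polynomially small $\epsilon$, which a one-sided bound does not;
\item a bound on $\KL(\pi_{\rm new}\|\pi_{\rm old})$ gives a loss of order $1/\log(1/\epsilon)$;
\item under a bound on $\KL(\pi_{\rm old}\|\pi_{\rm new})$ or on total variation, the worst-case loss does not vanish as $\epsilon\to0$.
\end{enumerate*}

\section{Background and Problem Formulation}\label{sec:background}

This section fixes the setting and the quantity to be bounded. Logarithms are natural, and $A\asymp B$ means that $A$ and $B$ are within absolute constant factors of each other.

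\subsection{Meta RL and Information States}

A task is an MDP, with its own initial distribution, transition kernel and reward function. It is drawn from a prior and stays fixed for $T\ge1$ steps. The state space, the action space and the support of the prior are finite; none of our bounds depends on their sizes. Rewards lie in $[-R,R]$. We write $h_t=(s_0,a_0,r_0,\dots,s_t)$ for the history and $o_{t+1}=(s_{t+1},r_t)$ for the next observation. Averaging over the posterior on tasks gives a kernel $P_t(o_{t+1}\mid h_t,a_t)$ that does not depend on the policy. The value of a policy is $J(\pi)=\E^\pi\sum_{t=0}^{T-1}r_t$.

A \emph{representation} is a sequence $c_t=\sigma_t(h_t)$ that is updated recursively: $c_{t+1}$ is a function of $(c_t,a_t,o_{t+1})$. This holds for a recurrent encoder, and is part of the causal model of \citet{choshen2023}. If $P_t$ depends on $h_t$ only through $c_t$, then $c_t$ is an \emph{information state} and suffices for optimal control \citep{subramanian2022}.

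\subsection{Policy Improvement in a Trust Region}

Data is collected by the current policy $\mu(a\mid c_t)$, which \citet{choshen2023} denote $\pi_k$. All policies may depend on $t$.

\begin{definition}[Trust region]
Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\varphi(1)=0$. The trust region $\Pi_t(c)$ is the set of action distributions $\nu\ll\mu(\cdot\mid c)$ with
\[
\E_{a\sim\mu(\cdot\mid c)}\,\varphi\big(\nu(a)/\mu(a\mid c)\big)\le1 .
\]
A policy $\pi$ is \emph{admissible} if $\pi(\cdot\mid h_t)\in\Pi_t(c_t)$ for all $t$ and $h_t$.
\end{definition}

The set $\Pi_t(c)$ is compact and contains $\mu(\cdot\mid c)$. Its radius is absorbed in $\varphi$. The constraint $\max_a\nu(a)/\mu(a\mid c)\le\beta$ behind \eqref{eq:old} is the case where $\varphi=0$ on $[0,\beta]$ and $\varphi=\infty$ elsewhere.

The representation induces a \emph{model} $\hat P_t(o\mid c,a)=\Pr^\mu(o_{t+1}=o\mid c_t=c,a_t=a)$. The planner sets $\hat V_T=0$ and computes
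\begin{equation}\label{eq:dp}
\hat Q_t(c,a)=\E_{\hat P_t(\cdot\mid c,a)}\big[r_t+\hat V_{t+1}(c_{t+1})\big],\qquad
\hat V_t(c)=\max_{\nu\in\Pi_t(c)}\sum_a\nu(a)\hat Q_t(c,a).
\end{equation}
Let $\hat\pi$ be any policy that attains these maxima. Let $\pi^*$ maximize $J$ over all admissible history-dependent policies; it is obtained from the same recursion with $h_t$ and $P_t$ in place of $c_t$ and $\hat P_t$. We study the loss $J(\pi^*)-J(\hat\pi)$.

\section{Related Work}

The closest result is Theorem 4.5 of \citet{choshen2023}, stated in \eqref{eq:old}. We keep its assumption, planner and comparator. It builds on approximate information states \citep{subramanian2022}, for which prediction errors are bounded uniformly over histories. More recently, \citet{bozkurt2026} apply that framework to certainty equivalent policies, and \citet{nakhaei2026} bound value errors for latent models in offline meta RL. \citet{lin2025} show that, under boundedness assumptions, a small excess contrastive loss implies a small information loss. Their result addresses how $\epsilon$ is made small, and ours addresses what a given $\epsilon$ implies for control.

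A second line of work bounds the cost of planning in a learned model. \citet{ross2012} combine a simulation lemma with a change of measure. \citet{janner2019} treat a total variation trust region, and \citet{delgrange2025} treat two-sided ratio constraints with Wasserstein model losses. \citet{lobel2024} give a tight simulation lemma for uniform errors. Powers of the horizon can be saved by working with the divergence between whole trajectories \citep{foster2024}, or with variances and triangular discrimination \citep{wang2024}. These known techniques already improve the exponent $1/3$ in \eqref{eq:old} to $1/2$. We record such a bound in \eqref{eq:simple} and do not claim its method as new. What we add is matching upper and lower bounds in all parameters and for all trust regions, including those with no bound on the variance of the importance weights. We know of no earlier result of this kind, even for the ratio constraint.

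Several of our tools come from elsewhere. The functional $K$ below is the dual form of Peetre's $K$-functional for $L^1$ and $L^2$ \citep{bergh1976}. \citet{ma2021} show that the same trade-off between $L^1$ and $L^2$ gives the minimax risk of off-policy evaluation in bandits, which is the nearest one-step analogue of our theorem. The lower bound uses a version of the familiar combination lock. The reduction to two-point ratios in Corollary~\ref{cor:clip} parallels the optimal composition theorem of differential privacy \citep{kairouz2015}.

\section{Main Results}

In this section we state the general characterization and outline its proof. We then evaluate it for the ratio constraint.

\subsection{The Cost of an Approximate Information State}

We measure the error of the representation as in Assumption 4.4 of \citet{choshen2023}.

\begin{assumption}\label{ass:eps}
When actions are drawn from $\mu$, we have $I(o_{t+1};h_t\mid a_t)-I(o_{t+1};c_t\mid a_t)\le\epsilon$ for $0\le t<T$.
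\end{assumption}

Since $c_t$ is a function of $h_t$, the chain rule turns this into
\begin{equation}\label{eq:cmi}
I(o_{t+1};h_t\mid c_t,a_t)=\E^\mu\,\KL\big(P_t(\cdot\mid h_t,a_t)\,\big\|\,\hat P_t(\cdot\mid c_t,a_t)\big)\le\epsilon .
\end{equation}
An \emph{instance} consists of a task prior, a representation and a policy $\mu$ that satisfy Assumption~\ref{ass:eps}. The \emph{worst-case loss} $\Delta=\Delta_\varphi(T,\epsilon)$ is the supremum of $J(\pi^*)-J(\hat\pi)$ over all instances. We will express it through the importance weights that the trust region permits.

\begin{definition}[Ratio process]
A ratio process is a sequence $Z_t=w_1\cdots w_t$, $1\le t\le T$, on a finite probability space with a filtration $\F_0\subseteq\dots\subseteq\F_T$, where $w_t\ge0$ is $\F_t$-measurable and
\[
\E[w_t\mid\F_{t-1}]=1,\qquad \E[\varphi(w_t)\mid\F_{t-1}]\le1 .
\]
\end{definition}

For a random variable $X$ and $x\ge0$, let
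\[
K(X;x)=\max\big\{\E[\,|X|\,g\,]:\ 0\le g\le1,\ \E g^2\le x\big\},
\]
where $g$ ranges over random variables. Taking a supremum over ratio processes, define
\begin{equation}\label{eq:Phi}
\Phi=\Phi_\varphi(T,\epsilon)=\sup_Z\ \sum_{t=1}^TK\big(Z_t-1;\ (T-t+1)\,\epsilon\big).
\end{equation}

\begin{theorem}\label{thm:main}
Fix any $\varphi$, $T\ge1$ and $\epsilon\ge0$.
\begin{enumerate}[label=(\alph*)]
\item Every instance satisfies $J(\pi^*)-J(\hat\pi)\le230\,R\,\Phi$.
\item For every $\gamma>0$ there is an instance in which $J(\pi^*)-J(\pi)\ge\frac12R\,\Phi-\gamma$ for every policy $\pi$, admissible or not, that chooses $a_t$ from $c_0,\dots,c_t$ and private randomness.
\end{enumerate}
In particular, $\frac12R\,\Phi\le\Delta\le230\,R\,\Phi$.
\end{theorem}

We sketch the argument here and give the details in Appendix~\ref{app:proofs}. For (a), we replace the true kernel by the model one block of steps at a time. Each block covers half of the remaining horizon. Within a block the information losses add, so a block of length $m$ changes the law of the history by at most $m\epsilon$ in KL divergence. It can affect only $O(m)$ rewards. Its cost is thus about $m$ times a term of \eqref{eq:Phi}, and we charge this cost to the terms that follow the block.

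For (b), the initial state shows a key that the representation forgets. The key decodes the actions, so without it all policies have the same value. With it, a policy can realize any ratio process. The reward is a stored sign, which is redrawn with probability $1/m$ when $m$ steps remain, with a bias $f$ that depends on the decoded actions. This costs at most $\E f^2/m$ nats, and the new sign survives for about $m/2$ steps. Hence every step contributes at least half of its term in \eqref{eq:Phi}.

\subsection{A Closed Form for the Ratio Constraint}

We now return to the trust region of \eqref{eq:old}.

\begin{theorem}\label{thm:ratio}
Let the trust region be $\pi/\mu\le\beta$, with $\beta\ge1$, and set
\[
\Psi=\sum_{t=1}^T\min\Big\{1-\beta^{-t},\ \sqrt{(T-t+1)(\beta^t-1)\,\epsilon}\Big\}.
\]
For all $T\ge1$ and $\epsilon\ge0$ we have $\frac13R\,\Psi\le\Delta\le460\,R\,\Psi$. In addition,
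\begin{equation}\label{eq:simple}
\Delta\le4R\,T^{3/2}\sqrt{(\beta^T-1)\,\epsilon}.
\end{equation}
\end{theorem}

We have not optimized the constants. Even so, \eqref{eq:simple} shows that the theorem improves on \eqref{eq:old} wherever the latter is below the trivial bound $2RT$. In that range $\epsilon^{1/3}<1/(2T\beta^T)$, so \eqref{eq:simple} is at most $2\sqrt2\,RT\epsilon^{1/3}$. This is smaller than \eqref{eq:old} by a factor of at least $T\beta^T$. The main regimes of $\Psi$ are as follows.

\begin{corollary}\label{cor:regimes}
In the setting of Theorem~\ref{thm:ratio}:
\begin{enumerate}[label=(\alph*)]
\item If $\beta\le1+1/T$, then $\Delta\asymp RT^2\min\big\{\beta-1,\sqrt{(\beta-1)\epsilon}\big\}$.
\item If $\beta\ge1+1/T$ and $\epsilon\le(1-1/\beta)\beta^{-T}$, then $\Delta\asymp R\,(1-1/\beta)^{-3/2}\sqrt{\beta^T\epsilon}$.
\item If $\epsilon\ge\beta^{-s}$ for an integer $1\le s\le T$, then $\Delta\ge\frac13R\,(T-s+1)(1-\beta^{-s})$.
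\end{enumerate}
\end{corollary}

For fixed $\beta>1$, part (b) has no polynomial factor in $T$, so \eqref{eq:simple} is itself too large by a factor of order $T^{3/2}$. Part (c) shows that the exponential dependence is real: an error as small as $\beta^{-T/2}$ can cost a constant fraction of the total reward range.

\section{Other Trust Regions}

Theorem~\ref{thm:main} reduces the analysis of a trust region to a calculation with martingales. We carry this out for the common choices. In each case the constraint is imposed at every history.

\subsection{Two-Sided Ratio Constraints}

The clipped objective of PPO \citep{schulman2017} is designed to keep the ratio in $[1-\delta,1+\delta]$. We consider the corresponding hard constraint.

\begin{corollary}\label{cor:clip}
Let the trust region be $|\pi/\mu-1|\le\delta$, with $0<\delta\le1$. The supremum in \eqref{eq:Phi} is attained by independent factors that are uniform on $\{1-\delta,1+\delta\}$. If $\delta\le T^{-1/2}$, then
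\[
\Delta\asymp R\,\delta\,T^{3/2}\min\{1,\sqrt{T\epsilon}\}.
\]
\end{corollary}

At $\delta=T^{-1/2}$, an accuracy of $\epsilon=T^{-3}$ thus gives a loss of $O(R)$. If the lower limit on the ratio is dropped, Corollary~\ref{cor:regimes}(c) gives a loss of order $RT$ already at $\epsilon=(1+\delta)^{-T/2}=e^{-\Theta(\sqrt T)}$.

\subsection{KL and Total Variation Constraints}

Divergence constraints allow the new policy to favor actions that are very rare in the data. This rules out any polynomial rate in $\epsilon$ for the constraints below.

\begin{corollary}\label{cor:kl}
Let the trust region be $\KL(\pi\|\mu)\le\delta$, with $0<\delta\le1$. For $0<\epsilon\le e^{-4}\delta$,
\[
\Delta\asymp RT\min\Big\{1,\ \frac{T\delta}{\log(\delta/\epsilon)}\Big\}.
\]
\end{corollary}

\begin{corollary}\label{cor:dichotomy}
Fix $T$, and suppose that $\varphi(\alpha)<\infty$ for some $\alpha<1$. Then $\Delta_\varphi(T,\epsilon)\to0$ as $\epsilon\downarrow0$ if and only if $\varphi(w)/w\to\infty$ as $w\to\infty$.
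\end{corollary}

If no such $\alpha$ exists, then $\mu$ is the only admissible policy. The growth condition fails for total variation, where $\varphi(w)=|w-1|/(2\delta)$. It also fails for $\KL(\mu\|\pi)\le\delta$, the direction used in TRPO \citep{schulman2015}, where $\varphi(w)=(w-1-\log w)/\delta$.

\section{Conclusions}

We determined, up to absolute constants, the worst-case cost of improving a policy on a representation that loses $\epsilon$ nats of predictive information per step. The result covers all horizons, accuracies and $f$-divergence trust regions, and shows that dynamic programming on the representation attains this cost. It has two limits. Like the bound it improves, it takes the information loss as given and does not analyze training. Also, our hard instances use many states and tasks, so structured task families may admit better guarantees.

\appendix

\section{Theorem proofs}\label{app:proofs}

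We start with two elementary lemmas. All probability spaces are finite unless stated otherwise.

\begin{lemma}\label{lem:K}
$K(X;x)$ depends on $X$ only through its law, and the maximum is attained by a function of $X$. It is subadditive in $X$, and nondecreasing in $|X|$ and in $x$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\min\{1,\sqrt x\}\,\E|X|\le K(X;x)\le\min\big\{\E|X|,\sqrt{x\,\E X^2}\big\}$;
\item $K(X;\lambda x)\le\sqrt\lambda\,K(X;x)$ for $\lambda\ge1$;
\item $K(\E[X\mid\mathcal G];x)\le K(X;x)$ for every $\sigma$-field $\mathcal G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $g$ by $\E[g\mid X]$ preserves feasibility and the objective, which proves the first sentence. The second is immediate from the definition. For (i), take $g$ constant for the lower bound, and use $g\le1$ or Cauchy--Schwarz for the upper bound. For (ii), divide $g$ by $\sqrt\lambda$. For (iii), take a $\mathcal G$-measurable maximizer for the left side and apply Jensen's inequality.
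\end{proof}

\begin{lemma}\label{lem:kl}
For $a\ge0$ and $b>0$, $\ a\log(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$. Hence any two distributions satisfy
\[
\sum\frac{(p-q)^2}{\max\{p,q\}}\le2\KL(p\|q),\qquad \sum|p-q|\le2\min\big\{1,\sqrt{\KL(p\|q)}\big\}.
\]
\end{lemma}

\begin{proof}
As a function of $a$, the left side of the scalar inequality vanishes at $a=b$ together with its derivative, and its second derivative is $1/a$. Taylor's theorem gives the inequality, and summing gives the next one. The last follows from Cauchy--Schwarz and $\sum\max\{p,q\}\le2$.
\end{proof}

\subsection{The upper bound}

\noindent\textbf{Theorem~\ref{thm:main}(a).} \emph{Every instance satisfies $J(\pi^*)-J(\hat\pi)\le230\,R\,\Phi$.}

\medskip
For $0\le u\le T$, let \emph{hybrid $u$} be the environment that has the true initial distribution, uses $P_t$ for $t<u$, and uses $\hat P_t$ for $t\ge u$. It is well defined for admissible policies. Indeed, if $(c_t,a_t)$ has positive probability in the true problem under $\mu$, and $\hat P_t(o\mid c_t,a_t)>0$, then the resulting $c_{t+1}$ has positive probability as well. On histories that have probability zero in the true problem under $\mu$, we set $\pi^*=\mu$; this does not change $J(\pi^*)$.

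Let $J_u$ denote the value in hybrid $u$, and put $D_u(\pi)=J_u(\pi)-J_u(\mu)$. Then $J_T=J$. In hybrid $0$, the law of $(r_t,c_{t+1})$ given the past depends only on $(c_t,a_t)$, and the trust region depends only on $c_t$. Backward induction in \eqref{eq:dp} therefore shows that $\hat\pi$ maximizes $J_0$ among all admissible history-dependent policies. Thus $D_0(\hat\pi)\ge D_0(\pi^*)$, and
\begin{equation}\label{eq:two}
J(\pi^*)-J(\hat\pi)\le|D_T(\pi^*)-D_0(\pi^*)|+|D_T(\hat\pi)-D_0(\hat\pi)| .
\end{equation}

Fix an admissible $\pi$ and let
\[
W_t=\prod_{i=0}^{t-1}\frac{\pi(a_i\mid h_i)}{\mu(a_i\mid c_i)} .
\]
When actions are drawn from $\mu$, in any hybrid, $W$ is a ratio process for the filtration generated by the histories. Put
\[
N=\lceil T/2\rceil,\qquad K^*(x)=\sup_ZK(Z_N-1;x).
\]
Let $W'$ be a product of at most $N$ consecutive factors of a ratio process. By shifting time and padding with ones, $W'$ becomes the $N$-th term of another ratio process. Therefore
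\begin{equation}\label{eq:short}
K(W'-1;x)\le K^*(x).
\end{equation}
The same holds conditionally on the history that precedes these factors.

We next bound the effect of one block of steps.

\begin{proposition}\label{prop:block}
Let $0\le u<v\le T$ with $v\ge N$, and let $x=(v-u)\epsilon$. Then
\[
\frac{|D_v(\pi)-D_u(\pi)|}{R}\le2\sqrt2\,(T-u)\,K(W_v-1;x)+\big(4\sqrt2\,(T-u)+2(T-v)\big)K^*(x),
\]
where $W_v$ has its law in the true problem under $\mu$.
\end{proposition}

\begin{proof}
Let $p$ and $q$ be the laws of $h_v$ under $\mu$ in hybrids $v$ and $u$, respectively. Thus $p$ is the true law. The two differ only in the kernels at steps $u,\dots,v-1$, so the chain rule and \eqref{eq:cmi} give $\KL(p\|q)\le x$. Under $\pi$, the corresponding laws are $pW_v$ and $qW_v$.

Let $V^\pi(h_v)$ be the expected sum of the rewards from step $v$ on, under $\pi$ in the model. Set $F^\pi=\sum_{t=u}^{v-1}r_t+V^\pi$, so that $|F^\pi|\le R(T-u)$. The two hybrids agree before step $u$, and both use the model from step $v$ on. Hence $J_v(\pi)-J_u(\pi)=\sum(p-q)W_vF^\pi$, where sums run over $h_v$. Subtracting the same identity for $\mu$ gives
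\begin{equation}\label{eq:split}
D_v(\pi)-D_u(\pi)=\sum(p-q)(W_v-1)F^\pi+\sum(p-q)(V^\pi-V^\mu).
\end{equation}

\emph{The first sum.} Since $W_v$ has mean one under both $p$ and $q$, the terms $(p-q)(W_v-1)$ add up to zero. Their absolute values thus add up to twice their positive parts:
\begin{equation}\label{eq:pos}
\sum|p-q|\,|W_v-1|=2\sum(p-q)_+(W_v-1)_++2\sum(q-p)_+(1-W_v)_+ .
\end{equation}
The functions $g=(p-q)_+/p$ and $g'=(q-p)_+/q$, with $0/0=0$, take values in $[0,1]$. By Lemma~\ref{lem:kl}, $\E_pg^2\le2x$ and $\E_qg'^2\le2x$. By Lemma~\ref{lem:K}(ii),
\[
\sum(p-q)_+(W_v-1)_+=\E_p[g\,(W_v-1)_+]\le\sqrt2\,K(W_v-1;x).
\]
For the other term, write $W_v=W_NW'$, where $W'$ has $v-N\le N$ factors. For $a,b\ge0$ we have $(1-ab)_+\le(1-a)_++(1-b)_+$. Applying \eqref{eq:short} in hybrid $u$ gives
\[
\sum(q-p)_+(1-W_v)_+\le\E_q[g'\,|W_N-1|]+\E_q[g'\,|W'-1|]\le2\sqrt2\,K^*(x).
\]
So the first sum in \eqref{eq:split} is at most $R(T-u)\big(2\sqrt2\,K(W_v-1;x)+4\sqrt2\,K^*(x)\big)$ in absolute value.

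\emph{The second sum.} Fix $h_v$ and run $\mu$ in the model from there. Let $W''$ be the product of the remaining $T-v\le N$ ratios. Then
\[
|V^\pi(h_v)-V^\mu(h_v)|=\Big|\E\Big[(W''-1)\sum_{t=v}^{T-1}r_t\Big]\Big|\le R(T-v)\,\E|W''-1| .
\]
By Lemma~\ref{lem:K}(i) and \eqref{eq:short}, $\min\{1,\sqrt x\}\,\E|W''-1|\le K^*(x)$ for every $h_v$. By Lemma~\ref{lem:kl}, $\sum|p-q|\le2\min\{1,\sqrt x\}$. So the second sum in \eqref{eq:split} is at most $2R(T-v)K^*(x)$ in absolute value.
\end{proof}

The following lemma charges a block to later terms of \eqref{eq:Phi}. For $0\le i\le T-1$, write
\[
\kappa_i(Z)=K\big(Z_{T-i}-1;(i+1)\epsilon\big),\qquad\text{so that}\qquad\Phi=\sup_Z\sum_{i=0}^{T-1}\kappa_i(Z).
\]
Let $I(0)=\{0\}$, and let $I(m)=\{\lfloor m/2\rfloor+1,\dots,m\}$ for $m\ge1$.

\begin{lemma}\label{lem:charge}
For every ratio process and $0\le m\le T-1$, $\ (2m+1)\,\kappa_m(Z)\le5\sqrt2\sum_{i\in I(m)}\kappa_i(Z)$.
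\end{lemma}

\begin{proof}
For $i\in I(m)$ we have $T-i\ge T-m$ and $m+1\le2(i+1)$. Since $Z$ is a martingale, Lemma~\ref{lem:K}(ii) and (iii) give $\kappa_m(Z)\le\sqrt2\,\kappa_i(Z)$. It remains to note that $2m+1\le5|I(m)|$, as $|I(m)|=\max\{1,\lceil m/2\rceil\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Set $m_0=T$ and $m_j=\lfloor m_{j-1}/2\rfloor$, stopping at the first $\ell$ with $m_\ell=0$. For $j=1,\dots,\ell$, apply Proposition~\ref{prop:block} with $u=T-m_{j-1}$ and $v=T-m_j\ge N$. Here $T-u\le2m_j+1$ and $x\le(m_j+1)\epsilon\le(m_1+1)\epsilon$. Also $\sum_{j\ge1}m_{j-1}\le2T$ and $\sum_{j\ge1}m_j\le T$. Adding the bounds,
\[
\frac{|D_T(\pi)-D_0(\pi)|}{R}\le2\sqrt2\sum_{j=1}^\ell(2m_j+1)\,\kappa_{m_j}(W)+(8\sqrt2+2)\,T\,K^*\big((m_1+1)\epsilon\big).
\]
In every term of the sum, $W$ has its true law, and the sets $I(m_1),\dots,I(m_\ell)$ are disjoint. By Lemma~\ref{lem:charge}, the sum over $j$ is at most $5\sqrt2\,\Phi$. Since $N=T-m_1$ and $T\le2m_1+1$, the same lemma gives
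\[
T\,K^*\big((m_1+1)\epsilon\big)\le(2m_1+1)\sup_Z\kappa_{m_1}(Z)\le5\sqrt2\,\Phi .
\]
Hence $|D_T(\pi)-D_0(\pi)|\le(100+10\sqrt2)R\,\Phi\le115\,R\,\Phi$. Substituting in \eqref{eq:two} completes the proof.
\end{proof}

\subsection{The lower bound}

\noindent\textbf{Theorem~\ref{thm:main}(b).} \emph{For every $\gamma>0$ there is an instance in which $J(\pi^*)-J(\pi)\ge\frac12R\,\Phi-\gamma$ for every policy $\pi$ that chooses $a_t$ from $c_0,\dots,c_t$ and private randomness.}

\medskip
We first put ratio processes in a convenient form. Call a ratio process \emph{uniform} if
\[
w_{t+1}=\omega_t(y,d_0,\dots,d_t),\qquad\F_t=\sigma(y,d_0,\dots,d_{t-1}),
\]
where $y$ takes finitely many values, and $d_0,\dots,d_{T-1}$ are uniform on $\mathbb Z_n$ for some $n$, independent of each other and of $y$.

\begin{lemma}\label{lem:uniform}
The supremum in \eqref{eq:Phi} is unchanged if it is restricted to uniform processes.
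\end{lemma}

\begin{proof}
Let $Z$ be a ratio process. The atoms of $\F_0,\dots,\F_T$ that have positive probability form a forest. Draw a root $y$ with its probability, and walk down using $d_0,d_1,\dots$ as follows. Suppose that the children of the current atom have conditional probabilities $p_i$ and carry the factors $\nu_i$. Assign $\lfloor np_i\rfloor$ elements of $\mathbb Z_n$ to child $i$, with factor $\nu_i$. With $\theta_i=np_i-\lfloor np_i\rfloor$, this leaves $\sum_i\theta_i$ elements. If there are any, give them the factor $\sum_i\theta_i\nu_i/\sum_i\theta_i$, and let all factors after such an element be one.

The new factor has conditional mean $\sum_ip_i\nu_i=1$. By Jensen's inequality, the conditional mean of $\varphi$ at the new factor is at most $\sum_ip_i\varphi(\nu_i)\le1$. We obtain a uniform ratio process $Z^{(n)}$, bounded independently of $n$. The probability of following any given path from root to leaf converges to its original probability. So $Z^{(n)}$ and $Z$ can be coupled with $\E|Z^{(n)}_t-Z_t|\to0$ for each $t$. By Lemma~\ref{lem:K}, $|K(X;x)-K(Y;x)|\le\E|X-Y|$, so the sums in \eqref{eq:Phi} converge.
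\end{proof}

Fix a uniform process $Z$. For $0\le t<T$, Lemma~\ref{lem:K} gives a function $f_t=f_t(y,d_0,\dots,d_t)\in[-1,1]$ with
\begin{equation}\label{eq:f}
\E_0f_t^2\le(T-t)\epsilon,\qquad\E_0\big[(Z_{t+1}-1)f_t\big]=K\big(Z_{t+1}-1;(T-t)\epsilon\big).
\end{equation}
It is the maximizing $g$ multiplied by the sign of $Z_{t+1}-1$. Here $\E_0$ refers to independent uniform $d_i$.

\paragraph{The instance.} The actions are $\mathbb Z_n$, and $\mu$ is uniform. Let $\lambda_t=1/(T-t)$. A task is generated by the following independent variables: $y$; keys $k_0,\dots,k_{T-1}$, uniform on $\mathbb Z_n$; bits $b_t\sim\mathrm{Bernoulli}(\lambda_t)$; and thresholds $U_t$, uniform on $[-1,1]$. The decoded action at step $t$ is $d_t=a_t-k_t$. Define
\[
\zeta_t=\begin{cases}+1&\text{if }U_t\le f_t(y,d_0,\dots,d_t),\\-1&\text{otherwise,}\end{cases}
\qquad\xi_0=0,\qquad
\xi_{t+1}=\begin{cases}\zeta_t&\text{if }b_t=1,\\\xi_t&\text{if }b_t=0.\end{cases}
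\]
The states and rewards are
\[
s_0=(y,k_0,\dots,k_{T-1}),\qquad s_t=(a_0,\dots,a_{t-1},\xi_t)\ \text{ for }t\ge1,\qquad r_t=R\,\xi_{t+1}.
\]
Given the task, $(s_{t+1},r_t)$ is a function of $(s_t,a_t)$, so each task is a deterministic finite MDP. The thresholds matter only through finitely many comparisons, so the prior has finite support. The representation takes $c_0$ to be constant and $c_t=s_t$ for $t\ge1$. It is recursive.

\begin{proposition}
This construction satisfies Assumption~\ref{ass:eps}.
\end{proposition}

\begin{proof}
Given $(c_t,a_t)$, the observation $o_{t+1}$ and the sign $\xi_{t+1}$ determine each other. The value of $f_t$ is determined by $(h_t,a_t)$, and $(b_t,U_t)$ is independent of $(h_t,a_t)$. Let $S_f$ be the law on $\{\pm1\}$ with mean $f$. Then the law of $\xi_{t+1}$ given $(h_t,a_t)$ is $(1-\lambda_t)\delta_{\xi_t}+\lambda_tS_{f_t}$, where $\delta_{\xi_t}$ is a point mass.

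The kernel $(1-\lambda_t)\delta_{\xi_t}+\lambda_tS_0$ depends only on $c_t$. Among kernels that depend only on $(c_t,a_t)$, the model $\hat P_t$ minimizes the expected divergence in \eqref{eq:cmi}. Under $\mu$ the $d_i$ are independent and uniform. By joint convexity, and since $\KL(S_f\|S_0)\le\chi^2(S_f\|S_0)=f^2$,
\[
I(o_{t+1};h_t\mid c_t,a_t)\le\lambda_t\,\E_0\KL(S_{f_t}\|S_0)\le\lambda_t\,\E_0f_t^2\le\epsilon.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:value}
Every policy has $J(\pi)=R\sum_{t=0}^{T-1}\rho_t\,\E^\pi f_t$, where $\rho_t=\frac12$ for $t<T-1$ and $\rho_{T-1}=1$.
\end{proposition}

\begin{proof}
We have $\xi_{j+1}=\sum_{t\le j}\zeta_t\,b_t\prod_{i=t+1}^j(1-b_i)$. The variable $\zeta_t$ has mean $\E^\pi f_t$. It is independent of $(b_t,\dots,b_{T-1})$, because these bits do not affect $a_0,\dots,a_t$. This gives the formula with
\[
\rho_t=\lambda_t\sum_{j=t}^{T-1}\ \prod_{i=t+1}^j(1-\lambda_i).
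\]
Clearly $\rho_{T-1}=1$. For $t<T-1$ the product telescopes to $(T-j-1)/(T-t-1)$, and its sum over $j$ is $(T-t)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\pi$ use only the representations and private randomness. By induction, $a_0,\dots,a_t$ and $d_0,\dots,d_{t-1}$ are functions of $y$, of $(k_i,b_i,U_i)_{i<t}$ and of the private randomness. The key $k_t$ is independent of all of these. So $d_t=a_t-k_t$ is uniform and independent of $(y,d_0,\dots,d_{t-1})$, and $\E^\pi f_t=\E_0f_t$.

A history-dependent policy can read $y$ and the keys from $s_0$. Consider
\[
\pi^\circ(a\mid h_t)=\tfrac1n\,\omega_t(y,d_0,\dots,d_{t-1},a-k_t).
\]
It is an admissible policy because $Z$ is a ratio process. Under it, $(y,d_0,\dots,d_t)$ has density $Z_{t+1}$ with respect to its law under $\E_0$, so $\E^{\pi^\circ}f_t=\E_0[Z_{t+1}f_t]$. Proposition~\ref{prop:value} and \eqref{eq:f} now give
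\[
J(\pi^*)-J(\pi)\ge J(\pi^\circ)-J(\pi)\ge\frac R2\sum_{t=0}^{T-1}K\big(Z_{t+1}-1;(T-t)\epsilon\big).
\]
By Lemma~\ref{lem:uniform}, $Z$ can be chosen so that the right side is at least $\frac12R\,\Phi-\gamma$.
\end{proof}

\subsection{The ratio constraint}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
If $\beta=1$, then $\Delta=\Psi=0$. Let $\beta>1$. Every ratio process has $0\le Z_t\le\beta^t$ and $\E Z_t=1$. Hence $\E(Z_t-1)^2\le\beta^t-1$. Also $(Z_t-1)_+\le(1-\beta^{-t})Z_t$, so $\E|Z_t-1|=2\E(Z_t-1)_+\le2(1-\beta^{-t})$. Lemma~\ref{lem:K}(i) gives $\Phi\le2\Psi$.

Conversely, take independent factors that equal $\beta$ with probability $1/\beta$ and $0$ otherwise. Put $\rho=\beta^{-t}$. The events $\{Z_t=\beta^t\}$ and $\{Z_t=0\}$ have probabilities $\rho$ and $1-\rho$, and each contributes $1-\rho$ to $\E|Z_t-1|$. The less likely one has probability $\rho'\le2\rho(1-\rho)$. Let $g=\min\{1,\sqrt{x/\rho'}\}$ on that event and $g=0$ elsewhere. Then
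\[
K(Z_t-1;x)\ge\min\Big\{1-\beta^{-t},\ \sqrt{x(\beta^t-1)/2}\Big\},
\]
so $\Phi\ge\Psi/\sqrt2$. Theorem~\ref{thm:main} now gives $\frac13R\,\Psi\le\Delta\le460\,R\,\Psi$.

For \eqref{eq:simple}, use \eqref{eq:split} with $u=0$ and $v=T$. The second sum vanishes. By Cauchy--Schwarz and Lemma~\ref{lem:kl},
\[
|D_T(\pi)-D_0(\pi)|\le RT\Big(\sum\frac{(p-q)^2}{p+q}\Big)^{1/2}\Big(\sum(p+q)(W_T-1)^2\Big)^{1/2}\le RT\sqrt{2T\epsilon}\,\sqrt{2(\beta^T-1)} .
\]
Substituting in \eqref{eq:two} gives \eqref{eq:simple}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
(a) Put $\delta=\beta-1$. Since $\beta^T\le e$, both $\beta^t-1$ and $1-\beta^{-t}$ are $\asymp t\delta$. The $t$-th term of $\Psi$ is thus $\asymp\min\{t\delta,\sqrt{t(T-t+1)\delta\epsilon}\}$. This is at most $T\min\{\delta,\sqrt{\delta\epsilon}\}$. It is at least a quarter of that when $\min\{t,T-t+1\}\ge T/4$, which holds for at least $T/2$ indices.

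(b) Put $\eta=1-1/\beta$, so that $\eta\ge1/(2T)$, and index the terms by $m=T-t+1$. As $\beta^{-1}\le e^{-\eta}$,
\[
\Psi\le\sqrt{\beta^T\epsilon}\,\sum_{m\ge1}\sqrt m\,e^{-\eta(m-1)/2}=O\big(\eta^{-3/2}\sqrt{\beta^T\epsilon}\big).
\]
Now let $m\le\lceil1/(4\eta)\rceil$. Then $t\ge T/2$, so $1-\beta^{-t}\ge1-2^{-1/2}$. Also $\beta^{t-T}=(1-\eta)^{m-1}\ge3/4$, so $\beta^t-1\asymp\beta^T$. Finally, $m\beta^T\epsilon\le m\eta\le5/4$. The corresponding term of $\Psi$ is therefore $\asymp\sqrt{m\beta^T\epsilon}$, and summing over these $m$ gives the matching lower bound.

(c) For $t\ge s$ we have $(\beta^t-1)\epsilon\ge1-\beta^{-t}$. So the $t$-th term of $\Psi$ equals $1-\beta^{-t}\ge1-\beta^{-s}$.
\end{proof}

\section{Proofs for Other Trust Regions}

By Theorem~\ref{thm:main}, it suffices in each case to estimate $\Phi$.

\begin{proof}[Proof of Corollary~\ref{cor:clip}]
Let $Z$ be a ratio process, so that its factors lie in $[1-\delta,1+\delta]$. Given $\F_T$, draw independent signs $\chi_1,\dots,\chi_T$ with means $(w_t-1)/\delta$. For a nonempty set $A$ of indices, conditioning on the past of its largest element gives
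\[
\E\prod_{t\in A}\chi_t=\delta^{-|A|}\,\E\prod_{t\in A}(w_t-1)=0 .
\]
So, unconditionally, the signs are independent and uniform. The process $B_t=\prod_{i\le t}(1+\delta\chi_i)$ is a ratio process for its own filtration, and $\E[B_t\mid\F_T]=Z_t$. By Lemma~\ref{lem:K}(iii), $K(Z_t-1;x)\le K(B_t-1;x)$. This proves the first claim.

Suppose that $T\delta^2\le1$. Then $\E(B_t-1)^2=(1+\delta^2)^t-1\le2t\delta^2$. The sum $G=\sum_{i\le t}\chi_i$ satisfies $\E[(B_t-1)G]=t\delta$ and $\E G^4\le3t^2$. Two applications of Cauchy--Schwarz give
\[
(t\delta)^2\le\E|B_t-1|\cdot\E\big[|B_t-1|\,G^2\big]\le\E|B_t-1|\cdot\sqrt6\,t^{3/2}\delta ,
\]
so $\E|B_t-1|\ge\delta\sqrt{t/6}$. By Lemma~\ref{lem:K}(i), $K(B_t-1;x)\asymp\delta\sqrt t\,\min\{1,\sqrt x\}$. Summing with $x=(T-t+1)\epsilon$ gives $\Phi\asymp\delta\,T^{3/2}\min\{1,\sqrt{T\epsilon}\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
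Here $\varphi=\psi/\delta$ with $\psi(z)=z\log z-z+1$. Put $L=\log(\delta/\epsilon)\ge4$ and $\lambda=e^{L/2}$. Every ratio process satisfies, with $Z_0=1$,
\[
\E\psi(Z_t)=\sum_{i\le t}\E\big[Z_{i-1}\,\E[w_i\log w_i\mid\F_{i-1}]\big]\le T\delta .
\]
For $z>\lambda$ we have $|z-1|\le z\le4\psi(z)/L$. For $z\le\lambda$, Lemma~\ref{lem:kl} gives $(z-1)^2\le2\lambda\psi(z)$. Splitting according to whether $Z_t>\lambda$ and using Lemma~\ref{lem:K},
\[
K(Z_t-1;T\epsilon)\le\frac{4T\delta}L+\sqrt{2\lambda T^2\delta\epsilon}=T\delta\Big(\frac4L+\sqrt2\,e^{-L/4}\Big)\le\frac{10\,T\delta}L .
\]
Also $K(Z_t-1;x)\le2$ always. This proves the upper bound.

For the lower bound, put $\eta=\delta/L$, so that $2\epsilon\le\eta\le1/4$. Let $w$ equal $\eta/\epsilon$ with probability $\epsilon$, and $(1-\eta)/(1-\epsilon)\le1$ otherwise. Then $\E w=1$ and $\E w\log w\le\eta\log(\eta/\epsilon)\le\delta$. Use independent copies of $w$ for the first $s=\min\{\lceil T/4\rceil,\lceil1/\eta\rceil\}$ factors, and ones afterwards. Let $A$ be the event that some factor equals $\eta/\epsilon$. It has probability at most $s\epsilon$. For $s\le t\le T+1-s$, the choice $g=\one_A$ is therefore feasible, and the $t$-th term of \eqref{eq:Phi} is at least
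\[
\E[(Z_s-1)\one_A]=(1-\epsilon)^s-(1-\eta)^s\ge s(\eta-\epsilon)(1-\eta)^{s-1}\ge s\eta/8 .
\]
The last step uses $(1-\eta)^{1/\eta}\ge1/4$. There are at least $T/2$ such $t$, and $s\eta\ge\min\{T\eta/4,1\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Suppose that $\varphi(w)/w\to\infty$. Then $\eta_M=\sup_{w>M}w/\varphi(w)$ tends to zero as $M\to\infty$, and $\E[w_i\one\{w_i>M\}\mid\F_{i-1}]\le\eta_M$. Let $M\ge1$, and let $A$ be the event that $w_i>M$ for some $i\le t$. By a union bound and the martingale property, $\E[Z_t\one_A]\le T\eta_M$. Since $|Z_t-1|\le Z_t\one_A+M^T$, Lemma~\ref{lem:K} gives
\[
\Phi\le T\big(T\eta_M+M^T\sqrt{T\epsilon}\big).
\]
Let $\epsilon\to0$ and then $M\to\infty$.

Now suppose that $\varphi(w)/w\not\to\infty$. By convexity, $\varphi(w)/(w-1)$ is nondecreasing for $w>1$, so it is bounded. Together with $\varphi(\alpha)<\infty$ and convexity, this gives a finite $C$ such that $\varphi(w)\le C|w-1|$ for all $w\ge\alpha$. Choose $\eta>0$ with $2C\eta\le1$ and $2\eta\le1-\alpha$. For $0<\epsilon\le1/2$, let $w_1$ equal $1+\eta/\epsilon$ with probability $\epsilon$, and $1-\eta/(1-\epsilon)$ otherwise. Let the later factors be one. Then $\E w_1=1$ and $\E\varphi(w_1)\le2C\eta\le1$, so this is a ratio process. Taking $g=\one\{w_1>1\}$ shows that $\Phi\ge T\eta$, and $\eta$ does not depend on $\epsilon$.
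\end{proof}

\end{document}
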